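# Interference Thresholds for Globally Optimal Distributed Pricing in Multi-channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how weak interference must be for the primal pricing algorithm of Huang, Berry and Honig to maximize a weighted sum rate. The networks considered have any number of channels, signal-to-noise ratios at most $S$, and cross gains at most $\xi$ times the direct gain of the interfering transmitter. For two equally weighted users we find the exact threshold on $\xi$, which is asymptotic to $2^{1/5}S^{-3/5}$. Below it, alternating synchronous price and power updates converge geometrically to the optimum. Above it, there are networks in which an open set of initial states stays away from the optimum under every update schedule. With more users or unequal weights, both fixed as $S\to\infty$, the threshold drops to order $1/S$. We find its leading constant for two users and for up to six equally weighted users. When $\xi=S^{-\gamma}$ with $1/2<\gamma<1$, the worst fixed point loses a vanishing amount of rate for two equally weighted users, and at least order $\log S$ in every other case.

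## 1 Introduction

Interference prices let the transmitters in a wireless network account for the harm they cause without a central controller. In the Primal Asynchronous Distributed Pricing (PADP) algorithm of Huang, Berry and Honig [1] (see also [2]), each receiver announces a price for each channel, and each transmitter divides its power budget in response. With rate utilities the underlying problem is NP-hard in general [3]. Theorem 5 of [1] nevertheless shows that, for two equally weighted users, synchronous updates converge globally and geometrically to the optimum when the normalized cross gains are below some constant. The authors expect the argument to extend to more users and to unequal weights.

Here we ask how large that constant can be, as a function of the peak signal-to-noise ratio (SNR) $S$. The answer separates the case treated in [1] from all others. Two equally weighted users tolerate cross-gain ratios of order $S^{-3/5}$, so the interference may be far above the noise. The extension expected in [1] does hold at large $S$, but only for ratios of order $1/S$, which keep the interference within a constant factor of the noise.

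In related work, Shi, Berry and Honig [4] show that sequential updates with current prices improve the objective monotonically, which does not exclude suboptimal limits. Tsiaflakis et al. [5] give sufficient channel conditions under which the optimum can be computed and certified in polynomial time. The closest results concern concavity of the two-user sum rate. For a symmetric channel with cross gain $\beta$, Shang et al. [6] obtain concavity in the noisy-interference regime $2\sqrt\beta(1+\beta S)\le1$, that is, for $\beta$ up to order $S^{-2/3}$. (See [7] for a recent refinement of that regime.) Zhao and Pottie [8] show that frequency division is at least as good as sharing exactly when $2\beta(1+\beta S)\ge1$, which rules out concavity beyond order $S^{-1/2}$. We know of no earlier result that closes this gap.

We show that concavity is decided at the four corners of the power region, and that the simultaneous, undamped PADP updates converge throughout the resulting range. Beyond that range, we add interference-free channels to turn a local failure of concavity into a trap for the algorithm. The convergence results assume that synchronous price and power updates alternate. The counterexamples apply to every schedule.

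## 2 System Model

There are $M\ge2$ users with weights $\theta_i>0$, and $K$ channels. On channel $k$ the noise power is $n_0^k$, and the gain from transmitter $i$ to receiver $j$ is $h_{ij}^k$, with $h_{ii}^k>0$. Define
$$x_i^k=h_{ii}^kp_i^k/n_0^k,\qquad \beta_{ij}^k=h_{ij}^k/h_{ii}^k\quad(i\ne j),$$
where $p_i^k$ is the transmit power. On a single channel we drop the index $k$ and write
$$N_j=1+\sum_{i\ne j}\beta_{ij}x_i,\qquad T_j=N_j+x_j,\qquad f(x)=\sum_j\theta_j\log\frac{T_j}{N_j}.$$
Logarithms are natural. The problem is
$$\max\ F=\sum_kf^k(x^k)\quad\text{subject to}\quad p_i^k\ge0,\quad \sum_kp_i^k\le P_i,\tag{P1}$$
and its optimal value is denoted by $F^*$. Differentiation gives
$$\partial_if=\frac{\theta_i}{T_i}-\sum_{j\ne i}\beta_{ij}\pi_j(x),\qquad \pi_j(x)=\theta_j\Big(\frac1{N_j}-\frac1{T_j}\Big),\tag{1}$$
$$-u^{\mathsf T}\nabla^2f\,u=\sum_j\theta_j\Big[\frac{(u_j+J_j)^2}{T_j^2}-\frac{J_j^2}{N_j^2}\Big],\qquad J_j=\sum_{i\ne j}\beta_{ij}u_i.\tag{2}$$

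In these units the PADP algorithm has two kinds of update.

1. *Price update:* user $j$ sets $\pi_j^k=\pi_j^k(x^k)$.
2. *Power update:* user $i$ maximizes $\sum_k\big[\theta_i\log(N_i^k+x_i^k)-x_i^k\sum_{j\ne i}\beta_{ij}^k\pi_j^k\big]$ over its feasible set, with the interference and prices held fixed.

The fixed points are exactly the Karush–Kuhn–Tucker (KKT) points of P1, together with their prices [1, Lemma 2]. A *schedule* is any timing of these updates. In a *round*, all prices are updated, and then all users update their powers simultaneously.

Let $\mathcal N(\theta,S,\xi)$ be the class of networks, with any $K$, such that
$$h_{ii}^kP_i/n_0^k\le S,\qquad \beta_{ij}^k\le\xi\qquad\text{for all } k\text{ and } i\ne j.$$
In such a network $x^k\in[0,S]^M$. The *threshold* $\xi_\theta(S)$ is the supremum of those $\xi$ for which every network in this class has a unique optimum, to which the PADP rounds converge geometrically from every initial point.

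The bound in [1] is stated for $\alpha_{ij}^k=h_{ij}^k/h_{jj}^k=\beta_{ij}^kh_{ii}^k/h_{jj}^k$, so our convergence results translate directly. In all our counterexamples $\alpha_{ij}^k=\beta_{ij}^k$, so they apply under either normalization.

## 3 Interference Thresholds

We first give one criterion for convergence and one for failure. We then apply them to two equally weighted users and to the remaining cases, and finally bound the loss above the threshold.

### 3.1 Criteria for Convergence and Failure

Consider a move from $x$ to $x^+$ on one channel. Let $\Delta_j=x_j^+-x_j$ and $\delta_j=N_j^+-N_j$, where quantities marked $+$ are evaluated at $x^+$ and unmarked ones at $x$. Define
$$g_j=\log\frac{T_j+\Delta_j}{T_j}-\frac{\Delta_j}{T_j+\Delta_j},\qquad
\ell_j=\log\frac{(T_j+\Delta_j)(T_j+\delta_j)}{T_jT_j^+}=\log\Big(1+\frac{\Delta_j\delta_j}{T_jT_j^+}\Big).$$
Here $g_j\ge0$ measures the gain from user $j$'s own move, and $\ell_j$ the loss from moving at the same time as the others.

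Put $\rho_j=|\Delta_j|/(N_j+\max\{x_j,x_j^+\})<1$. Then $g_j=H_\pm(\rho_j)$, with the sign of $\Delta_j$, where
$$H_+(\rho)=\sum_{n\ge2}\frac{\rho^n}{n},\qquad H_-(\rho)=\sum_{n\ge2}\Big(1-\frac1n\Big)\rho^n\ \ge H_+(\rho)\ge\frac{\rho^2}2.$$
The inequalities $2\rho^n\nu^n\le\rho^{2n}+\nu^{2n}$ and $\rho\nu^{n-1}\le\rho^n/n+(1-1/n)\nu^n$, applied term by term, give
$$-\log(1-\rho\nu)\le H_+(\rho)+H_+(\nu),\qquad \frac{\rho\nu}{1-\nu}\le H_-(\rho)+H_-(\nu)\tag{3}$$
for $\rho,\nu\in[0,1)$.

**Lemma 1** *Suppose there are $\sigma>0$ and $\lambda<1$ such that, whenever all $\beta_{ij}\le\xi$ and $x,x^+\in[0,S]^M$,*
$$\nabla^2f(x)\preceq-\sigma I\qquad\text{and}\qquad\sum_j\theta_j\ell_j\le\lambda\sum_j\theta_jg_j.$$
*Then every network in $\mathcal N(\theta,S,\xi)$ has a unique optimum, and the PADP rounds converge to it geometrically, at a rate independent of $K$.*

The proof combines the convexity of rate in interference, used in [4], with a standard error-bound argument [9].

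*Proof.* Let $\psi(t)=t-\log(1+t)$ and $\phi_i=\theta_i/(T_i+\Delta_i)-\sum_{j\ne i}\beta_{ij}\pi_j(x)$. Direct substitution gives
$$f(x^+)-f(x)-\phi\cdot\Delta=\sum_j\theta_j\big[g_j-\ell_j+\psi(\delta_j/N_j)-\psi(\delta_j/T_j)\big].$$
Since $T_j\ge N_j$, the difference of the $\psi$ terms is nonnegative. Also $g_j\ge\rho_j^2/2$. The right side is therefore at least $\sigma'\|\Delta\|^2$, for some $\sigma'>0$ that depends only on $\theta,S,\xi,\lambda$.

Now let $x^+$ result from one round, and stack the vectors over all channels. Optimality of the power updates gives $\phi\cdot(y-x^+)\le0$ for every feasible $y$. Taking $y=x$ yields
$$F(x^+)-F(x)\ge\sigma'\|\Delta\|^2.$$
By (1), $\|\phi-\nabla F(x^+)\|\le C\|\Delta\|$, with $C$ independent of $K$. Take $y=x^*$, the optimum, which is unique by strong concavity. Then
$$F^*-F(x^+)\le C\|\Delta\|\,\|x^*-x^+\|-\frac\sigma2\|x^*-x^+\|^2\le\frac{C^2}{2\sigma}\|\Delta\|^2.$$
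Each round thus multiplies $F^*-F$ by at most $C^2/(C^2+2\sigma\sigma')$. Finally, $\|x-x^*\|^2\le2(F^*-F(x))/\sigma$. ∎

All our main counterexamples use the following *extension* of a single channel. Give that channel unit noise, unit direct gains and cross gains $\beta_{ij}$, and set every budget to $S$. Choose $z\in[0,S]^M$ and numbers $\mu_i\in(0,\theta_i)$. Add $L$ channels with unit noise, no cross gains, and direct gains $d_i$ defined by
$$1/d_i=\theta_i/\mu_i-(S-z_i)/L.$$
For large $L$ we have $0<d_i<1$, so the network lies in $\mathcal N(\theta,S,\max\beta_{ij})$.

It is best for each user to spread its remaining power evenly over the added channels. Thus P1 reduces to maximizing
$$\Phi(x)=f(x)+\sum_iV_i(x_i),\qquad V_i(t)=\theta_iL\log\big(1+d_i(S-t)/L\big),$$
over the first-channel powers $x\in[0,S]^M$. We have $V_i'(z_i)=-\mu_i$, and $V_i''\to0$ uniformly as $L\to\infty$.

**Lemma 2** *Suppose the users form two nonempty groups, with $\beta_{ij}=0$ within each group and $\beta_{ij}+\beta_{ji}>0$ for users in different groups. Suppose that at some $z\in[0,S]^M$ every component of $\nabla f$ is positive and $\nabla^2f$ has a positive eigenvalue. Then some network in $\mathcal N(\theta,S,\max\beta_{ij})$ has a suboptimal local maximum. Moreover, it has a nonempty open set of initial powers and prices from which $F\le F^*-\varepsilon$ at all times, under every schedule, for some $\varepsilon>0$.*

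The proof uses the order structure of supermodular games [10], as does that of Theorem 4 in [1].

*Proof.* By continuity we may take $z$ in the interior. Set $\mu=\nabla f(z)$, so that $0<\mu_i<\theta_i$ by (1). For large $L$, the extension has $\nabla\Phi(z)=0$, and $\nabla^2\Phi(z)$ has a positive eigenvalue.

Let $e_i=1$ on the group containing user 1, let $e_i=-1$ on the other group, and put $E=\operatorname{diag}(e_i)$. For $i\ne j$,
$$\partial_i\partial_j\Phi=-\frac{\theta_i\beta_{ji}}{T_i^2}-\frac{\theta_j\beta_{ij}}{T_j^2}+\sum_{l\ne i,j}\theta_l\beta_{il}\beta_{jl}\Big(\frac1{N_l^2}-\frac1{T_l^2}\Big).$$
This is negative across groups and nonnegative within a group. Hence $E\nabla^2\Phi E$ is irreducible with nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its largest eigenvalue at $z$, which is positive, has an eigenvector $v>0$. For small $t>0$, the interior points $z^\pm=z\pm tEv$ therefore satisfy
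$$\pm e_i\,\partial_i\Phi(z^\pm)>0\qquad\text{for all }i.\tag{4}$$
Define $U^\pm=\{x\in[0,S]^M:\ \pm e_i(x_i-z_i^\pm)\ge0\text{ for all }i\}$.

We may assume that the maxima of $\Phi$ over $U^+$ and $U^-$ differ. If they are equal, increase $d_1$ slightly. This preserves (4) and raises $\Phi$ by an amount that is strictly decreasing in $x_1$, so it raises the maximum over $U^-$ by more than that over $U^+$. Suppose the smaller maximum is over $U^+$; the other case follows by reversing all signs.

Consider the states whose first-channel powers and prices satisfy
$$x\in U^+,\qquad e_i\big(\pi_i-\pi_i(z^+)\big)\ge0\quad\text{for all }i.$$
This set has nonempty interior. We claim that every update preserves it.

Take a user with $e_i=1$. Then $x_i\ge z_i^+$ and $N_i\le N_i(z^+)$, so its updated price is at least $\pi_i(z^+)$. Its power update maximizes the concave function
$$s\mapsto\theta_i\log(N_i+s)-s\sum_{j\ne i}\beta_{ij}\pi_j+V_i(s).$$
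Every price that appears here is at most its value at $z^+$. The derivative at $s=z_i^+$ is thus at least $\partial_i\Phi(z^+)>0$, and the new power is at least $z_i^+$. For $e_i=-1$ all the inequalities reverse. This proves the claim, and so $F\le\max_{U^+}\Phi<F^*$ at all times.

Finally, on the face $x_i=z_i^+$ of $U^+$ we have $e_i\partial_i\Phi(x)\ge e_i\partial_i\Phi(z^+)>0$. A maximizer over $U^+$ lies on none of these faces, so it gives a local maximum of P1. ∎

### 3.2 Two Users with Equal Weights

Let $\xi^*(S)$ be the smallest $\beta>0$ that violates at least one of the inequalities
$$2\beta(1+\beta S)<1,\tag{5}$$
$$\beta^2\big(1+(1+\beta S)^2\big)^2<1+2\beta(1-\beta)S.\tag{6}$$

**Theorem 3** *For two equally weighted users and every $S>0$, $\xi_\theta(S)=\xi^*(S)$. More precisely:*

*(a) If $\xi<\xi^*(S)$, then in every network of $\mathcal N(\theta,S,\xi)$ the objective is strongly concave, and the PADP rounds converge geometrically to the optimum, at a rate independent of $K$.*

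*(b) If $\xi>\xi^*(S)$, then some network in this class has the properties stated in Lemma 2.*

*As $S\to\infty$, $\xi^*(S)\sim2^{1/5}S^{-3/5}$.*

Condition (5) is the one found by Zhao and Pottie [8]. At high SNR the binding condition is (6), which comes from a channel on which one user is at full power and the other is about to switch on.

For the proof, set $\theta_1=\theta_2=1$. Write $(x,y)$ for the two normalized powers, and let $a=\beta_{12}$ and $b=\beta_{21}$. Thus $T_1=1+x+by$ and $T_2=1+y+ax$.

**Lemma 4** *If $a,b\le\xi<\xi^*(S)$, then $\nabla^2f$ is negative definite on $[0,S]^2$, and (5) holds with $\beta=\xi$. If $a=b\in(\xi^*(S),1)$, then $\nabla^2f$ has a positive eigenvalue at some point of $[0,S]^2$.*

*Proof.* For $a,b<1$, make the invertible substitution $s_1=(u_1+bu_2)/T_1$, $s_2=-(u_2+au_1)/T_2$. Then (2) equals $\|s\|^2-\|Ws\|^2$, where
$$W=\frac1{1-ab}\begin{pmatrix}aT_1/N_2&abT_2/N_2\\ abT_1/N_1&bT_2/N_1\end{pmatrix}.$$
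The entries of $W$ are nonnegative and nondecreasing in $a$ and $b$, because $a/(1+ax)$ and $b/(1+by)$ are increasing. It therefore suffices to consider $a=b=\beta$.

Let $\omega(\beta)$ be the maximum of the spectral norm $\|W\|$ over $[0,S]^2$. This function is continuous and strictly increasing on $(0,1)$. We show that $\omega(\beta)<1$ if and only if (5) and (6) hold, which proves the lemma.

We have $W=\beta D^{-1}G^{-1}T$, where
$$D=\operatorname{diag}(N_2,N_1),\qquad T=\operatorname{diag}(T_1,T_2),\qquad G=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix}.$$
Hence $\|W\|<1$ if and only if $Q=GD^2G-\beta^2T^2$ is positive definite. Using $\beta T_1=N_2+\beta N_1-1$ and its counterpart for $T_2$, we obtain
$$Q=\begin{pmatrix}2N_2+2\beta N_1-1-2\beta N_1N_2&-\beta(N_1^2+N_2^2)\\-\beta(N_1^2+N_2^2)&2N_1+2\beta N_2-1-2\beta N_1N_2\end{pmatrix}.$$
Here $N_1$ and $N_2$ range independently over $[1,\bar N]$, where $\bar N=1+\beta S$.

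With either variable fixed, the diagonal of $Q$ is affine in the other, and $|Q_{12}|$ is convex in it. Positive definiteness of a $2\times2$ matrix is preserved by convex combinations and by shrinking the off-diagonal entry. So $Q\succ0$ on the square if and only if $Q\succ0$ at its four corners.

- At $(N_1,N_2)=(1,1)$, the diagonal entries are 1 and $|Q_{12}|=2\beta$. The condition is $2\beta<1$, which follows from (5).
- At $(\bar N,\bar N)$, the diagonal entries are equal and $Q_{11}-|Q_{12}|=(2\bar N-1)(1-2\beta\bar N)$. The condition is (5).
- At $(1,\bar N)$ and $(\bar N,1)$, the diagonal entries are 1 and $1+2\beta(1-\beta)S$, and $|Q_{12}|=\beta(1+\bar N^2)$. The condition is (6). ∎

Concavity alone does not prevent simultaneous updates from overshooting. The next lemma does.

**Lemma 5** *If $2\xi(1+\xi S)<1$, there is a $\lambda<1$ such that $\ell_1+\ell_2\le\lambda(g_1+g_2)$ for all $a,b\le\xi$ and all moves within $[0,S]^2$.*

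*Proof.* If $\Delta_1\Delta_2\le0$, then $\ell_1,\ell_2\le0$. Otherwise the endpoints of the move are ordered. Call the smaller one $(x,y)$ and the larger one $(\bar x,\bar y)$, and define
$$\kappa_1=\frac{b\,T_2(\bar x,y)}{T_1(x,y)},\qquad \kappa_2=\frac{a\,T_1(x,\bar y)}{T_2(x,y)}.$$
Both denominators are at least $1+ax+by$. Therefore
$$\kappa_1+\kappa_2\le\frac{2\xi(1+\xi S)+ax+by}{1+ax+by}\le\kappa:=\frac{2\xi(1+\xi S)+2\xi S}{1+2\xi S}<1.$$

*Both powers decrease.* In this case $\rho_1=|\Delta_1|/T_1(\bar x,\bar y)$ and $\rho_2/(1-\rho_2)=|\Delta_2|/T_2(\bar x,y)$. By (3),
$$\ell_1\le\frac{b\,\Delta_1\Delta_2}{T_1(\bar x,\bar y)\,T_1(x,y)}=\kappa_1\frac{\rho_1\rho_2}{1-\rho_2}\le\kappa_1(g_1+g_2).$$
Similarly $\ell_2\le\kappa_2(g_1+g_2)$, so $\ell_1+\ell_2\le\kappa(g_1+g_2)$.

*Both powers increase.* Let $t_i=\Delta_i/T_i(x,y)$ and $w_i=\delta_i/T_i(x,y)\le\xi S$. Then
$$\rho_i=\frac{t_i}{1+t_i},\qquad e^{-\ell_i}=\frac1{1+t_i}\Big(1+\frac{t_i}{1+w_i}\Big).$$
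Also $w_1(1+w_2)=\kappa_1t_2$ and $w_2(1+w_1)=\kappa_2t_1$. Multiplying out gives
$$e^{-\ell_1-\ell_2}=1-\rho_1\rho_2\Big[1-\frac{1-\kappa_1-\kappa_2}{(1+w_1)(1+w_2)}\Big]\ge1-\lambda\rho_1\rho_2,$$
where $\lambda=1-(1-\kappa)/(1+\xi S)^2\in[\kappa,1)$. By convexity and (3),
$$\ell_1+\ell_2\le-\lambda\log(1-\rho_1\rho_2)\le\lambda(g_1+g_2).\qquad∎$$

*Proof of Theorem 3.* Part (a) follows from Lemmas 1, 4 and 5, with $\sigma$ supplied by compactness.

For (b), note that $2\xi^*(1+\xi^*S)\le1$. We can therefore choose $a=b=\beta\in(\xi^*,\xi]$ with $\beta(1+\beta S)<1$. On the whole square,
$$\partial_xf>\frac1{x+1+\beta y}-\frac1{x+1/\beta}>0,$$
and likewise $\partial_yf>0$. Now apply Lemmas 4 and 2.

Finally, put $\beta=tS^{-3/5}$ with $t>0$ fixed. Then (5) holds for large $S$, and the ratio of the left side of (6) to its right side tends to $t^5/2$. This gives the asymptotic formula. ∎

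The exponent $3/5$ does not depend on having many channels. For $\xi>\xi^*(S/2)$, the proof gives a channel and an interior point $z$ of $[0,S/2]^2$ with positive gradient and a direction of positive curvature. Take two copies of this channel and budgets $2z_1,2z_2$. The even split is a KKT point, hence a fixed point, and it is not optimal. Further channels with negligible direct gains do not change this. So for each fixed $K\ge2$, the threshold lies between $\xi^*(S)$ and $\xi^*(S/2)$.

### 3.3 More Users or Unequal Weights

For a set $\mathcal A$ of users, let $\theta(\mathcal A)=\sum_{i\in\mathcal A}\theta_i$. Define
$$R=\frac{\sum_i\theta_i-\theta_{\min}}{\theta_{\min}}.$$
Then $R=1$ for two equally weighted users, and $R>1$ in every other case. For $R>1$, define positive constants by
$$\frac1{\underline c}=\max_{1\le n\le M-1}\big(\sqrt{nR}-n\big),\qquad \frac1{\overline c}=\max_{\mathcal A}\ |\mathcal A|\left(\sqrt{\frac{\theta(\mathcal A^c)}{\theta(\mathcal A)}}-1\right),$$
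where $\mathcal A$ ranges over the nonempty proper subsets of the users.

**Theorem 6** *Fix $M$ and weights with $R>1$.*

*(a) For every $S>0$ and $\xi\ge\overline c/S$, some network in $\mathcal N(\theta,S,\xi)$ has the properties stated in Lemma 2. In particular, $\xi_\theta(S)\le\overline c/S$.*

*(b) $\liminf_{S\to\infty}S\,\xi_\theta(S)\ge\underline c$.*

*(c) If $M=2$ or $R\le3+2\sqrt2$, then $\xi_\theta(S)\sim1/\big((\sqrt R-1)S\big)$ as $S\to\infty$.*

Part (c) covers three to six equally weighted users. For three users the threshold is asymptotic to $(1+\sqrt2)/S$. For equal weights and large $M$, the two constants are $\underline c\sim4/M$ and $\overline c\sim2(1+\sqrt2)/M$.

*Proof.* (a) Take a maximizing set $\mathcal A$, of size $n$. Let $\beta_{ij}=\xi$ for $i\in\mathcal A$ and $j\notin\mathcal A$, and let all other cross gains be zero. Let $z$ equal $S$ on $\mathcal A$ and 0 elsewhere. The users outside $\mathcal A$ have zero prices, so $\nabla f(z)>0$. For $u=1$ on $\mathcal A$ and $u=-n\xi$ elsewhere, (2) equals
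$$\frac{\theta(\mathcal A)}{(1+S)^2}-\frac{\theta(\mathcal A^c)\,n^2\xi^2}{(1+n\xi S)^2}.$$
This is negative when $\xi S\ge\overline c$, so Lemma 2 applies.

(b) Fix $0<c<\underline c$ and let $\xi=c/S$. We verify the hypotheses of Lemma 1 for large $S$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the cross gains and powers.

Put $C=1+(M-1)c$, so that $1\le N_j\le C$, and let
$$r=\max_{1\le n\le M-1}\frac{c\sqrt n}{1+nc}.$$
The assumption $c<\underline c$ is equivalent to $Rr^2<1$.

The convex function $\|w\|_2-r(1+\sum_iw_i)$ is nonpositive at the vertices of $[0,c]^{M-1}$, and hence on the whole cube. So the numbers $W_{ji}(x)=\beta_{ij}x_i/N_j$, $i\ne j$, satisfy
$$\sum_{i\ne j}W_{ji}^2\le r^2,\qquad\sum_{i\ne j}W_{ji}\le1-\frac1C.\tag{7}$$
We also use the fact that, for any $t_i\ge0$,
$$\sum_j\theta_j\sum_{i\ne j}t_i\le R\sum_i\theta_it_i.\tag{8}$$

*Concavity.* In (2), put $s_j=(u_j+J_j)/T_j$. Then $J_j=\sum_{i\ne j}\beta_{ij}(T_is_i-J_i)$. Since $\beta_{ij}=O(1/S)$ and $\beta_{ij}T_i=\beta_{ij}x_i+O(1/S)$, it follows that $J=O(\|s\|)$ and
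$$J_j/N_j=\sum_{i\ne j}W_{ji}s_i+O(\|s\|/S).$$
By the Cauchy–Schwarz inequality, (7) and (8), the form (2) is at least $(1-Rr^2-o(1))\sum_j\theta_js_j^2$. Since $u_j=T_js_j-J_j$, this gives a uniform $\sigma>0$ for each large $S$.

*Ascent.* Let $\Gamma=\sum_j\theta_jg_j$. Call user $j$ *strong* if $\max\{x_j,x_j^+\}\ge\sqrt S$, and *weak* otherwise. We need only bound $\ell_j$ when $\Delta_j$ and $\delta_j$ have the same strict sign, since otherwise $\ell_j\le0$. Fix such a $j$. Let $H$ be the function $H_\pm$ with that sign, and put $\nu_j=|\delta_j|/\max\{N_j,N_j^+\}$.

Let $\hat x$ be whichever of $x,x^+$ gives the larger interference at receiver $j$. Discarding the users who move in the opposite direction to $\delta_j$, we get
$$\nu_j\le\sum_iw_i\rho_i,\qquad w_i=\frac{\beta_{ij}(N_i+\hat x_i)}{N_j(\hat x)}=W_{ji}(\hat x)+O(1/S).$$
The sum is over the remaining users $i\ne j$, for whom $g_i=H(\rho_i)$. By (7), $\sum_iw_i\le1$ for large $S$. For weak $i$, $w_i=O(S^{-1/2})$.

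The function $\sqrt H$ is increasing and vanishes at 0. It is convex, because it is the Euclidean norm of a sequence of nonnegative convex functions. Hence $\sqrt{H(\nu_j)}\le\sum_iw_i\sqrt{g_i}$, and (7) gives
$$H(\nu_j)\le r^2\sum_{i\ne j,\ i\text{ strong}}g_i+o(1)\,\Gamma.\tag{9}$$

Next, we have two bounds on $\ell_j$:
$$\ell_j\le g_j+H(\nu_j),\qquad \ell_j\le\frac{C\rho_j\nu_j}{1+\min\{x_j,x_j^+\}}.\tag{10}$$
The first follows from (3), because $\ell_j\le-\log(1-\rho_j\nu_j)$ for an increase and $\ell_j\le\rho_j\nu_j/(1-\nu_j)$ for a decrease. The second follows from $\ell_j\le\Delta_j\delta_j/(T_jT_j^+)$, together with $|\Delta_j|\le\rho_j\max\{T_j,T_j^+\}$ and $|\delta_j|\le C\nu_j$.

Suppose $j$ is strong. If $\min\{x_j,x_j^+\}\ge S^{1/4}$, then (9) and (10) give
$$\ell_j\le CS^{-1/4}\big(g_j+H(\nu_j)\big)=o(1)\,\Gamma.$$
Otherwise $1-\rho_j=O(S^{-1/4})$, so $g_j\to\infty$ while $\ell_j\le C$. Again $\ell_j=o(1)\,\Gamma$.

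Suppose $j$ is weak. The second bound in (10) implies $\ell_j\le g_j/2+2C^2H(\nu_j)$. Choose $\eta\in(0,1)$ with $(1+2C^2\eta)Rr^2<1$. Averaging this bound and the first bound in (10), with weights $\eta$ and $1-\eta$, gives
$$\ell_j\le(1-\eta/2)g_j+(1+2C^2\eta)H(\nu_j).$$
Summing over $j$ and using (8) and (9), we obtain
$$\sum_j\theta_j\ell_j\le\Big(1-\frac\eta2\Big)\sum_{j\text{ weak}}\theta_jg_j+(1+2C^2\eta)Rr^2\sum_{j\text{ strong}}\theta_jg_j+o(1)\,\Gamma.$$
For large $S$ this is at most $\lambda\Gamma$ for some $\lambda<1$, as required.

(c) Taking $\mathcal A$ to consist of one user of least weight gives $\overline c\le1/(\sqrt R-1)$. For $n\ge2$, the inequality $\sqrt{nR}-n\le\sqrt R-1$ is equivalent to $\sqrt R\le\sqrt n+1$. Under either hypothesis, therefore, $\underline c=1/(\sqrt R-1)$. ∎

### 3.4 Loss Above the Threshold

Let $\Lambda_\theta(S,\xi)$ be the supremum of $F^*-F$ over all fixed points of all networks in $\mathcal N(\theta,S,\xi)$. This is the total loss over all channels.

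**Theorem 7** *(a) If $\theta=(1,1)$ and $\xi(1+\xi S)<1$, then*
$$\Lambda_\theta(S,\xi)\le\frac{2\,\xi^4S^2}{1-\xi^2(1+\xi S)^2}.$$

*(b) If $\theta=(1,1)$, $\xi S^{3/5}\to\infty$ and $\xi S^{1/2}\to0$, then $\Lambda_\theta(S,\xi)\ge(1/2-o(1))\,\xi^4S^2$.*

*(c) If $R>1$ and $1/S\le\xi\le1$, then $\Lambda_\theta(S,\xi)\ge\theta_{\min}\big[(R-1)\log(\xi S)-2R\big]$.*

Thus for $\xi=S^{-\gamma}$ with $1/2<\gamma<1$, the loss tends to zero for two equally weighted users, and grows at least logarithmically in every other case.

*Proof.* (a) Use the notation of Section 3.2, with $\bar N=1+\xi S$. For $b>0$, put $Y=N_1/b=y+1/b$. Then
$$Y^2-T_2^2=(1/b-N_2)(2y+1/b+N_2)\ge\xi^{-2}-\bar N^2>0.$$
By the Cauchy–Schwarz inequality,
$$\frac{(u_2+au_1)^2}{T_2^2}-\frac{b^2u_2^2}{N_1^2}\ge-\frac{a^2u_1^2}{Y^2-T_2^2}\ge-\tau u_1^2,\qquad\tau=\frac{\xi^4}{1-\xi^2\bar N^2}.$$
The resulting bound is trivial if $b=0$. Adding the symmetric inequality and using (2) gives $\nabla^2f\preceq\tau I$.

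At a KKT point $x$ we have $\nabla F(x)\cdot(x^*-x)\le0$, so $F^*-F(x)\le\tau\|x^*-x\|^2/2$. Each user's normalized powers are nonnegative and sum to at most $S$. Hence $\|x^*-x\|^2\le4S^2$.

For (b) and (c), use the extension of Section 3.1 with $z=(S,0,\dots,0)$ and $\mu=\nabla f(z)$. In both cases below $0<\mu_i<\theta_i$, and $z$ gives a KKT point. Letting $L\to\infty$ shows that, for every $z'\in[0,S]^M$,
$$\Lambda_\theta\ge f(z')-f(z)-\nabla f(z)\cdot(z'-z)=\sum_j\theta_j\Big[\psi\Big(\frac{N_j'}{N_j}-1\Big)-\psi\Big(\frac{T_j'}{T_j}-1\Big)\Big],\tag{11}$$
where primes denote values at $z'$.

(b) Take $a=b=\xi$ and $z'=(\varepsilon S,(1-\varepsilon)\xi S)$, with $\varepsilon\in(0,1)$ fixed. Then $T_2'=T_2$ and $N_1'/N_1-1=(1-\varepsilon)\xi^2S$. Both $N_2'/N_2$ and $T_1'/T_1$ equal $\varepsilon+O(1/(\xi S))$. So (11) equals
$$\psi\big((1-\varepsilon)\xi^2S\big)+O\big(1/(\xi S)\big)=\Big(\frac{(1-\varepsilon)^2}2+o(1)\Big)\xi^4S^2,$$
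because $\xi^2S\to0$ and $\xi^5S^3\to\infty$. Now let $\varepsilon\to0$.

(c) Let user 1 have the least weight. Set $\beta_{1j}=\xi$ for all $j\ne1$, and set all other cross gains to zero. Take $z_1'=1/\xi$ and $z_j'=\xi S-1$ for $j\ne1$.

For $j\ne1$ we have $T_j'=T_j$ and $N_j'/N_j=2/(1+\xi S)$, so the bracket in (11) is at least $\log(\xi S)-2$. For $j=1$ we have $N_1'=N_1$ and $1/(\xi S)\le T_1'/T_1\le1$, so the bracket is at least $-\log(\xi S)$. Summing gives the claim. ∎

The fixed points in (b) and (c) can be made strict local maxima. Lower $\mu_1$ and raise the other $\mu_j$ slightly, so that $\nabla\Phi$ points strictly outward at the vertex $z$. The loss changes by an arbitrarily small amount.

## 4 Numerical Results

The table evaluates the formulas above for equal weights. It compares the exact two-user threshold with the bounds on concavity that follow from [6] and [8], and with the three-user bound of Theorem 6(a).

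| $S$ | Sufficient, from [6] | Exact, $\xi^*(S)$ | Necessary, from [8] | Three users, upper bound |
|---|---|---|---|---|
| 20 dB | $2.30\times10^{-2}$ | $6.43\times10^{-2}$ | $6.59\times10^{-2}$ | $2.41\times10^{-2}$ |
| 30 dB | $5.65\times10^{-3}$ | $1.74\times10^{-2}$ | $2.19\times10^{-2}$ | $2.41\times10^{-3}$ |
| 60 dB | $6.23\times10^{-5}$ | $2.88\times10^{-4}$ | $7.07\times10^{-4}$ | $2.41\times10^{-6}$ |

At 60 dB, two users tolerate interference almost 25 dB above the noise. A third user lowers the tolerable cross gain by more than 20 dB.

## 5 Conclusions

We have found the exact range of cross gains over which alternating synchronous PADP updates always maximize the sum rate of two equally weighted users. The range scales as $S^{-3/5}$, and it shrinks to order $1/S$ when a third user is added or the weights differ. Above these thresholds the obstacle is a suboptimal local maximum, so no change of update schedule can improve them. We have not determined whether schedules that use outdated prices converge all the way up to the same thresholds. The leading constant for $M\ge3$ and $R>3+2\sqrt2$ also remains open in general, within the bounds of Theorem 6.

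## References

[1] J. Huang, R. Berry, and M. L. Honig, "Distributed interference compensation for multi-channel wireless networks," in *Proceedings of the Allerton Conference on Communication, Control, and Computing*, 2005.

[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 5, 2006.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE Journal of Selected Topics in Signal Processing*, vol. 2, no. 1, 2008.

[4] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proceedings of IEEE ISIT*, 2009.

[5] P. Tsiaflakis, C. W. Tan, Y. Yi, M. Chiang, and M. Moonen, "Optimality certificate of dynamic spectrum management in multi-carrier interference channels," in *Proceedings of IEEE ISIT*, 2008.

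[6] X. Shang, B. Chen, G. Kramer, and H. V. Poor, "Noisy-interference sum-rate capacity of parallel Gaussian interference channels," arXiv:0903.0595, 2009.

[7] "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

[8] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758, 2011.

[9] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: A general approach," *Annals of Operations Research*, vol. 46, 1993.

[10] D. M. Topkis, *Supermodularity and Complementarity*. Princeton University Press, 1998.
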